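# Adaptive Compressive Sensing with Orthonormal Measurements under an Uncertainty Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal is approximately $s$-sparse in one orthonormal basis of $\mathbb C^n$ and can be measured only in another. Known recovery guarantees either multiply $s$ by a coherence parameter or assume that the support is known. We introduce the *detection number* $D$ of the basis pair, which is the fractional hitting number of the sets of measurements on which a sparse signal can concentrate. Every scheme needs order $s+D$ measurements. We prove that an adaptive scheme achieves $(1+\epsilon)$-approximate recovery from about $D+\sqrt{sn}$ measurements, for every pair and every signal. No assumption on coherence, support or signs is made. The losses are polylogarithmic, both in the count and in the concentration threshold that defines $D$. Thus, whenever $D\ge\sqrt{sn}$, recovering a sparse signal costs essentially no more than noticing that it is nonzero. We also prove the bound $s+\sqrt{s\Lambda D}$, where $\Lambda$ is the total local coherence, which refines the classical bound $s\Lambda$. For some pairs the scheme beats every nonadaptive scheme by a factor of nearly $s$.

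**Index Terms**

Compressive sensing, adaptive sampling, uncertainty principle, sample complexity.

## I. INTRODUCTION

In many applications of compressive sensing (CS), the hardware fixes the measurement basis and the data fix the sparsity basis. The user chooses only which measurements to take, and would like to know how many a given pair of bases requires.

Let $\Psi,\Phi\in\mathbb C^{n\times n}$ be unitary, and suppose that $\theta=\Psi x_0$ is close to $s$-sparse. Put $U=\Phi\Psi^*$. A measurement reveals one entry of $f=\Phi x_0=U\theta$. Existing guarantees fall into three groups.

(a) **Uniform** sampling uses about $sn\max_{j,i}|U_{ji}|^2$ measurements [2].

(b) **Coherence-based** sampling draws row $j$ in proportion to $\mu_j=\max_i|U_{ji}|^2$. It uses about $s\Lambda$ measurements [3], where $\Lambda=\sum_j\mu_j$. See [4] for recent refinements.

(c) **Support-aware** sampling also uses the support of $\theta$ [1], [5], [6]. For signals with random signs, Zhou, Zhang and Liang [1] sample according to their $\pi$-coherence. Its sum is at most $s+\sqrt{sn}$ for every pair, by Cauchy–Schwarz.

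The bound in (c) is always sublinear when $s\ll n$, but the support is not known in practice. The multi-phase procedures proposed in [1], [6] try to learn it and come without guarantees. Some obstruction must exist, since a single spike takes order $n$ measurements to find when $\Phi=\Psi$. This paper asks which property of the pair decides whether the support can be learned, and at what cost.

### A. Main Contributions

If a sparse signal concentrates on a set of rows, then every scheme has to hit that set. The detection number $D$ (Definition 2) measures this obstruction. Our main result is that, up to an additive $\sqrt{sn}$, there is no other obstruction (Theorems 1 and 2). The general bound in (c) therefore survives without the support and without random signs, at the extra cost of detection, which no scheme can avoid.

The difficulty is that $D$ measurements may meet the signal only once, while $s$ coefficients have to be found. We turn these few hits into the support by a local search that alternates between rows and columns of $U$. The analysis splits an associated graph into expanding pieces. A piece that contributes to the sparse coefficients must be a concentration set, so it receives a hit. Expansion then carries the search through the piece.

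A second, simpler procedure gives the bound $s+\sqrt{s\Lambda D}$. We do not determine the complexity of every pair. The range that remains open is stated in Section III-C.

### B. Related Work

With unrestricted linear measurements, adaptivity saves at most a logarithmic factor at constant accuracy; see [8]. Davenport et al. [7] study adaptive choices from a fixed ensemble under Gaussian noise. They show that little is gained for Fourier and restricted isometry ensembles, and they analyze a Fourier–Haar example for 1-sparse signals. We know of no earlier adaptive guarantee for general pairs and arbitrary signals that improves polynomially on nonadaptive sampling.

Our notion of concentration is that of Donoho and Stark [9]. The related small-ball condition of [10] gives nonadaptive bounds in which $s$ is multiplied by a function of the small-ball probability. The lower bound by $D$ is the standard fractional certificate argument; compare [11]. Example 2 uses the uncertainty principle for random matrices [12].

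We also borrow several tools. Recursive splitting along sparse cuts follows [13], and growth from a seed is in the spirit of local clustering [14]. Algorithm 3 approximates the optimality condition for Cover's log-optimal portfolio [15]. Lemma 1 is standard weighted least squares [16].

### C. Organization and Notations

Section II defines the model and $D$. Section III states the results, Section IV gives the scheme, and Section V concludes. Proofs are in the appendices. We use the following notation.

- Rows are indexed by $j$ and columns by $i$. We write $\nu_i(j)=|U_{ji}|^2$, which sums to one in either index.
- $U_{T,S}$ is a submatrix. The vector $v_A$ equals $v$ on $A$ and zero elsewhere.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_{(s)}=\max_{|S|\le s}\|v_S\|$.
- $\sigma_s(v)^2=\|v\|^2-\|v\|_{(s)}^2$ and $\ell=1+\lceil\log_2n\rceil$.
- $C,c>0$ are absolute constants whose values may change. Powers of two include $1$.

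## II. SIGNAL MODEL AND DETECTION NUMBER

Fix $1\le s\le n$, $0<\epsilon\le1/2$ and $0<\rho\le\epsilon/2$. The notation $\tilde O$ hides a fixed power of $\epsilon^{-1}\log(n/\rho)$. A scheme may be randomized and may choose each row after seeing earlier answers.

**Definition 1.** *A scheme is* accurate *if, for every $x_0$ with $\|x_0\|\le1$, its output satisfies*

$$\|\hat x-x_0\|^2\le(1+\epsilon)\,\sigma_s(\Psi x_0)^2+\rho^2 \tag{1}$$

*with probability at least $0.9$.*

This is the usual $\ell_2/\ell_2$ guarantee with precision $\rho$. The signal is deterministic and arbitrary.

**Definition 2.** (Detection number) *Let $0<\eta\le1$. A set $T$ of rows is an* $(s,\eta)$-carrier *if $\|U_{T,S}\|\ge\eta$ for some $|S|\le s$. Define*

$$D(s,\eta)=\min\Big\{\sum_jp_j:\ p\ge0,\ \sum_{j\in T}p_j\ge1\text{ for every }(s,\eta)\text{-carrier }T\Big\}. \tag{2}$$

A carrier holds a fraction $\eta^2$ of the energy of some $s$-sparse signal. An uncertainty principle says that carriers are large, which makes $D$ small.

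To explain the name, suppose that $\theta\ne0$ and $\|\theta\|_{(s)}\ge\eta\|\theta\|$. Then the support of $f$ is a carrier. Sampling rows independently with probabilities $\min\{p_j,1\}$ reveals a nonzero value with probability at least $1-1/e$.

## III. MAIN RESULTS

### A. Sampling Scheme and Performance Guarantee

Throughout, set

$$\gamma=\frac{\sqrt\epsilon}{15},\qquad \eta=\frac{\gamma}{12\ell^5},\qquad t=\frac{\gamma}{\sqrt s},\qquad D=D(s,\eta),$$

and let $p$ attain the minimum in (2).

**Theorem 1.** *For every pair $\Psi,\Phi$, Algorithm 1 is accurate and takes*

$$\tilde O\Big(\min\big\{D+\sqrt{sn},\ \ s+\sqrt{s\Lambda D}\big\}\Big) \tag{3}$$

*measurements. If $\theta$ is $s$-sparse and its nonzero entries have modulus at least $\rho$, then $\hat x=x_0$ with probability at least $0.9$.*

*Proof.* See Appendix A. □

The vector $p$ does not depend on the signal. Computing it may be expensive, but any feasible $p$ can be used, with $\sum_jp_j$ in place of $D$. Given $p$, the scheme uses polynomially many arithmetic operations.

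Since $\|U_{T,S}\|^2\le s\sum_{j\in T}\mu_j$, the vector $s\mu/\eta^2$ is feasible. Hence

$$D\le s\Lambda/\eta^2. \tag{4}$$

So (3) is never worse than $\tilde O(s\Lambda)$. The term $\sqrt{s\Lambda D}$ is the geometric mean of that classical bound and $D$.

### B. Complexity, Sparsity and Uncertainty

The first two examples have $B$ diagonal blocks of size $N$, so that $n=BN$.

**Example 1.** *(Walsh blocks)* Let $U=I_B\otimes H$, where $H$ is the normalized Walsh–Hadamard matrix and $s\le N$ are powers of two.

Here $\Lambda=B$. In each block, the indicator of a coset of a subgroup of index $s$ has exactly $s$ nonzero Walsh coefficients. This gives $sB$ disjoint carriers for every threshold. By (3), (4) and Theorem 2 below, the optimal complexity is $sB$ up to the factors hidden in $\tilde O$.

**Example 2.** *(generic blocks)* Let $U=I_B\otimes W$, with $W$ as follows.

**Proposition 1.** *If $N\ge Cs\eta^{-2}\log N$ and $N\ge2$, there is a unitary $W$ for which $\mu_j\le C(\log N)/N$ for all $j$, and $B\le D\le CB\eta^{-2}\log N$. Every accurate nonadaptive scheme for this pair needs at least $sB/8$ measurements.*

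*Proof.* See Appendix B. □

For $B\ge sN$ or $B\le\sqrt s$, Theorem 1 gives $\tilde O(s+B)$. In the first case adaptivity saves a factor of nearly $s$. The local coherences of Examples 1 and 2 agree row by row within a factor $C\log N$, so local coherence does not determine the adaptive complexity. Blocks make these examples easy to compute, but the theorem needs no such structure.

**Example 3.** *(uncertainty principle alone)* Suppose that $\|U_{T,S}\|<\eta$ whenever $|S|\le s$ and $|T|<k$.

Then $p_j=1/k$ is feasible, and $\tilde O(n/k+\sqrt{sn})$ measurements suffice. The pair may be very coherent. For instance, take $U=\sqrt{1-\eta^2/4}\,H+\sqrt{-1}\,(\eta/2)I$, with $H$ the $n\times n$ Walsh–Hadamard matrix. The hypothesis holds with $k=\eta^2n/(4s)$, while $\Lambda\ge\eta^2n/4$.

### C. Necessary Condition for Orthonormal Sensing

Let $M$ be the least worst-case number of measurements of an accurate scheme, adaptive or not.

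**Theorem 2.** *For every pair $\Psi,\Phi$,*

$$M\ge\tfrac12\max\big\{s,\ D(s,\sqrt{2\epsilon})\big\}.$$

*Proof.* See Appendix C. □

The two theorems give the following consequences directly.

**Corollary 1.** *(i) If $D\ge\sqrt{sn}$, or $\Lambda D\le s$, or $D\ge s\Lambda$, then*

$$\tfrac14\big(s+D(s,\sqrt{2\epsilon})\big)\le M\le\tilde O\big(s+D(s,\eta)\big).$$

*(ii) Take any sequence of pairs with $s\le n^{1-\Omega(1)}$, and let $\rho=1/n$. Then $M\le n^{1-\Omega(1)}$ for every inverse polylogarithmic $\epsilon$ if and only if $D(s,\eta')\le n^{1-\Omega(1)}$ for every inverse polylogarithmic $\eta'$.*

Part (ii) characterizes the pairs that allow polynomial compression. It is false for nonadaptive schemes, as Proposition 1 shows with $s\approx n^{1/4}$ and $N\approx s2^{\sqrt{\log n}}$.

Two gaps remain. The thresholds in the upper and lower bounds differ by a factor of order $\log^5n$, and $D$ can be sensitive to its threshold. Also, outside the cases in (i), we do not know whether $\tilde O(s+D)$ measurements always suffice.

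### D. Robustness to Noise

**Corollary 2.** *Let $\Psi x_0$ be $s$-sparse. Suppose that the scheme reads entries of $\Phi x_0+e$, where $e$ is fixed and $\|\Phi x_0+e\|\le1$. Then $\|\hat x-x_0\|\le(2+\epsilon)\|e\|+\rho$ with probability at least $0.9$.*

*Proof.* Apply (1) to $x_0+\Phi^*e$, whose best $s$-term error is at most $\|e\|$. □

## IV. MULTI-PHASE SAMPLING SCHEME

The scheme grows a set $J$ of columns using two routines. The routine Fit$(J)$, defined in the proof of Lemma 1, estimates $\theta_J$ by least squares. The routine List$(r)$ looks for the large entries of $U^*r$. It is Algorithm 2 or Algorithm 3, according to which term of (3) is smaller.

**Algorithm 1** (Multi-phase sampling)

Set $J=\emptyset$ and $u^*=\lceil\log_2(2/\rho^2)\rceil$. For $u=0,\dots,u^*-1$:

1. Set $z=\mathrm{Fit}(J)$ and $r=2^{(u-1)/2}(f-Uz)$. Reading an entry of $r$ costs one measurement.
2. Run List$(r)$ independently $\lceil\log_2(20u^*)\rceil$ times, and add all listed columns to $J$.

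Output $\hat x=\Psi^*\mathrm{Fit}(J)$.

To describe the local search, call $(j,i)$ an *edge* if $|U_{ji}r_j|>n^{-1/2}$. The edges at row $j$ are known once $r_j$ has been read. For a set $A$ of rows, let $b_i(A)$ be the sum of $\overline{U_{ji}}r_j$ over the edges $(j,i)$ with $j\in A$. Let $c_i$ be the same sum over all non-edges. Then

$$(U^*r)_i=c_i+b_i(\{1,\dots,n\}). \tag{5}$$

**Algorithm 2** (List by local search)

1. Repeat $\lceil C\ell\rceil$ times. Read $m_0=\lceil\sqrt n/t\rceil$ independent uniform rows. Let $\hat c_i$ be $n/m_0$ times the sum of $\overline{U_{ji}}r_j$ over the draws $j$ for which $(j,i)$ is not an edge. List every $i$ with $|\hat c_i|\ge t$.
2. For each power of two $h\le\min\{n,\sqrt n/t\}$, run Pass$(h)$ independently $\lceil C\ell\eta^{-4}\rceil$ times.
3. List every $i$ for which the sum of $|U_{ji}r_j|$, over edges at rows that have been read, is at least $t$.

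**Pass$(h)$** works in the band $T_h=\{j:\frac1{2h}<|r_j|^2\le\frac1h\}$. It starts with no marked rows, and reading a row of $T_h$ marks it.

A *move from $j$* draws a column $i$ with probability $|U_{ji}|^2$. It then reads independent rows drawn from $\nu_i$, until $m_h=\lceil2\ell\sqrt{sn}/(\eta h)\rceil$ consecutive draws mark nothing new. The pass has two parts.

- *Seeding.* For each power of two $d\le\sqrt n$, select each row independently with probability
$$q^d_j=\min\{p_j+\sqrt{s/n},\ 1/d\}.$$
Read the selected rows, and make $d$ moves from each one that lies in $T_h$.
- *Growth.* Repeat $\lceil64h\ell/\eta^2\rceil$ times. Draw $a$ uniformly from $\{1,\dots,2h\}$, and make a move from the $a$-th marked row if there is one.

**Algorithm 3** (List by reweighting)

Set $K=\sqrt{sD/\Lambda}$ and $\lambda_i=1/n$ for all $i$. For the current $\lambda$, write

$$q_j=\sum_i\lambda_i\nu_i(j),\qquad y_j=\min\{|r_j|^2/q_j,\ K\}.$$

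1. Repeat $\ell$ times. Read $\lceil C\Lambda K\ell\rceil$ independent rows drawn from $\mu/\Lambda$. Double every $\lambda_i$ for which the sample mean of $\Lambda\nu_i(j)y_j/\mu_j$ is at least $2$.
2. Put $\omega_j=q_j+p_j/K$ and $Q=\sum_j\omega_j$. Read $\lceil CQ\ell/t^2\rceil$ independent rows drawn from $\omega/Q$. Let $\hat v_i$ be the median-of-means estimate formed from the values $Q\overline{U_{ji}}r_j\mathbf 1\{|r_j|^2\le p_j\}/\omega_j$. List every $i$ with $|\hat v_i|\ge2t$.

Each version of List stops and returns $\emptyset$ if it would exceed the budget in Lemma 2 or Lemma 3, respectively. The logarithmic powers in our bounds are large and have not been optimized.

## V. CONCLUSION

For arbitrary signals and arbitrary orthonormal pairs, adaptive recovery costs the detection number plus at most $\sqrt{sn}$, up to polylogarithmic losses. An uncertainty principle is therefore both necessary and sufficient for polynomial compression. The main open question is whether $\sqrt{sn}$ can always be replaced by $s$.

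## APPENDIX A
## PROOF OF THEOREM 1

Write $\Delta(J)=\|\theta_{J^c}\|^2$. The following three lemmas are proved in Appendix D.

**Lemma 1.** *For $0<\zeta<1/2$, Fit$(J)$ takes $O(|J|(\ell+\gamma^{-2})\log(1/\zeta))$ measurements. It returns $z$ supported on $J$, and $\|z-\theta_J\|^2\le\gamma^2\Delta(J)$ with probability at least $1-\zeta$.*

**Lemma 2.** *Give Algorithm 2 a budget of $C\ell^4\eta^{-7}(D+\sqrt{sn})$ for both reads and list size. If $\|r\|\le1$, then with probability at least $1/2$ its list $J'$ satisfies*

$$\|(U^*r)_{J'^c}\|_{(s)}\le5\gamma. \tag{6}$$

**Lemma 3.** *The same conclusion holds for Algorithm 3 with the budget $C\ell^2\gamma^{-2}(s+\sqrt{s\Lambda D})$.*

Take $\zeta=1/(20(u^*+1))$. The budgets bound $|J|$, and hence the total number of measurements, by (3). With probability at least $0.9$, every call to Fit succeeds, and in every phase with $\|r\|\le1$ some call to List satisfies (6). We work on this event.

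Let $J_u$ be the set at the start of phase $u$, so that $\Delta(J_0)\le1$. Suppose that $\Delta(J_u)\le2^{-u}$. Then $\|f-Uz\|^2\le(1+\gamma^2)2^{-u}$, so $\|r\|\le1$. Outside $J_u$ we have $U^*r=2^{(u-1)/2}\theta$. Hence (6) gives

$$\Delta(J_{u+1})\le\sigma_s(\theta)^2+\|\theta_{J_{u+1}^c}\|_{(s)}^2\le\sigma_s(\theta)^2+100\gamma^2\,2^{-(u+1)}. \tag{7}$$

If $\Delta(J_u)\le2^{-u}$ for all $u\le u^*$, then $\Delta(J_{u^*})\le\rho^2/2$. Otherwise let $u+1$ be the first index at which this inequality fails. Then (7) gives $\Delta(J_{u+1})\le\sigma_s(\theta)^2/(1-100\gamma^2)$, and $\Delta$ cannot increase afterwards.

The final squared error is at most $(1+\gamma^2)\Delta(J_{u^*})$. Since $(1+\gamma^2)/(1-100\gamma^2)\le1+\epsilon$, both cases give (1).

For $s$-sparse $\theta$, both cases give $\Delta(J_{u^*})\le\rho^2/2$. If all nonzero entries have modulus at least $\rho$, this forces $\Delta(J_{u^*})=0$, and the last fit is exact. □

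## APPENDIX B
## PROOF OF PROPOSITION 1

Draw $W$ from Haar measure. For fixed unit vectors $x,y$ and $0<a<1$,

$$\mathbb P(|y^*Wx|\ge a)=(1-a^2)^{N-1}.$$

A union bound gives $\mu_j\le C(\log N)/N$ for all $j$ with probability above $1/2$.

The unit sphere of $\mathbb C^k$ has a $1/4$-net of size at most $9^{2k}$. So the probability that some $k\times k$ submatrix of $W$ has norm at least $\eta$ is at most

$$N^{2k}9^{4k}e^{-(N-1)\eta^2/4}.$$

This is below $1/2$ for $k=\lfloor c\eta^2N/\log N\rfloor\ge s$. Fix a $W$ with both properties. Every carrier of $U$ then has more than $k$ rows, so $D\le n/k$. The blocks are disjoint carriers, so $D\ge B$.

For the nonadaptive bound we use a dimension argument.

**Lemma 4.** *Let $\theta$ be uniform on the unit sphere of $\mathbb C^S$, where $|S|=s$. Any estimator based on at most $s/2$ adaptive linear measurements has error above $1/2$ with probability at least $1/6$.*

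*Proof.* Fix the internal randomness. By orthogonalizing and adding measurements, we may assume that there are exactly $\lfloor s/2\rfloor$ orthonormal ones. Let $\theta^\perp$ be the component of $\theta$ orthogonal to them.

By rotation invariance and induction on the number of measurements, $\theta^\perp$ is uniform on a sphere given the answers, and $\mathbb E\|\theta^\perp\|^2\ge1/2$. Hence $\|\theta^\perp\|>1/2$ with probability at least $1/3$. On that event, one of the two equally likely signs of $\theta^\perp$ gives error above $1/2$. □

If a nonadaptive scheme takes at most $sB/8$ measurements, some block receives at most $s/8$ in expectation. That block receives at most $s/2$ with probability at least $3/4$. Choose $S$ inside it. By Lemma 4, the failure probability is at least $1/8>0.1$. □

## APPENDIX C
## PROOF OF THEOREM 2

Lemma 4 gives $M\ge s/2$.

Run an optimal scheme on the zero signal, and let $a_j$ be the probability that it reads row $j$. Then $\sum_ja_j\le M$. Suppose that an $(s,\sqrt{2\epsilon})$-carrier $T$ has $\sum_{j\in T}a_j<0.8$. With probability above $0.1$, this run avoids $T$ and outputs a vector of norm at most $\rho$.

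There is a unit vector $f$ supported on $T$ with $\|U^*f\|_{(s)}^2\ge2\epsilon$. On the event just described, the scheme behaves identically on $f$, so its squared error is at least $(1-\rho)^2$. Since $2\rho\le\epsilon$,

$$(1-\rho)^2>(1+\epsilon)(1-2\epsilon)+\rho^2.$$

This contradicts accuracy. Thus $a/0.8$ is feasible in (2), and $M\ge0.8\,D(s,\sqrt{2\epsilon})$. □

## APPENDIX D
## PROOF OF TECHNICAL LEMMAS

We begin with the central lemma. It says that the rows which the search is unlikely to reach contribute little to any $s$ coefficients.

**Lemma 5.** *Let $\|r\|\le1$. Let $R$ be the set of rows of $T_h$ that Pass$(h)$ marks with probability less than $\eta^4/64$. Then $\|b(R)\|_{(s)}\le\gamma/\ell$.*

*Proof.* Suppose not. We will find a nonempty $P\subseteq R$ such that the pass marks more than half of $P$ with probability at least $\eta^4/32$. The expected number of marked rows of $P$ is then at least $|P|\eta^4/64$, which contradicts the definition of $R$. Note that $|R|\le|T_h|<2h$.

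**Step 1: weights and bundles.** Since $\sum_{k\le s}1/k\le\ell$, there is $k\le s$ for which the $k$-th largest $|b_i(R)|$ exceeds $\gamma/(\ell\sqrt{k\ell})$. Let $S$ index the $k$ largest entries. Choose $|\xi_i|=1$ with $\xi_ib_i(R)=|b_i(R)|$. On $R\times S$, define

$$z_{ji}=\sqrt k\,\mathrm{Re}\big(\xi_i\overline{U_{ji}}r_j\big),\qquad w_{ji}=\sqrt k\,|U_{ji}r_j|.$$

From now on, edges are taken in $R\times S$. They are the pairs with $w_{ji}>\sqrt{k/n}$. We have $|z_{ji}|\le w_{ji}$ and

$$\sum_{\text{edges}}z_{ji}\ge k\gamma/\ell^2=12\eta k\ell^3. \tag{8}$$

The *level* of an edge is the largest power of two $d\le\max\{1,1/w_{ji}\}$. Thus $d\le\sqrt{n/k}$ and $w_{ji}>1/(2d)$. Also $w_{ji}\le1/d$ when $d\ge2$.

A *bundle* consists of all edges with a given column and a given level. There are at most $k\ell$ bundles. For a bundle $e$, write $d_e$ for its level and $w_e(A)$ for the weight of its edges at rows in $A$. For $0<a\le1$,

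$$w_e(A)\ge a\quad\Longrightarrow\quad|A|\ge a\,d_e. \tag{9}$$

Since $|r_j|^2\le1/h$, we have $\nu_i(j)\ge hw_{ji}^2/k$. An edge of level $d$ therefore satisfies

$$\nu_i(j)\ge\frac{h\,w_{ji}}{2dk}\qquad\text{and}\qquad\nu_i(j)\ge\frac{h\,w_{ji}}{\sqrt{sn}}. \tag{10}$$

Call a move that draws $i\in S$ *successful* if, when it ends, every bundle of column $i$ has weight below $\eta/2$ on unmarked rows. While this condition fails, (10) shows that each draw marks a new row with probability at least $\eta h/(2\sqrt{sn})$. A run of $m_h$ misses then has probability at most $e^{-\ell}$, and at most $n$ such runs are started. So, given the past and the column drawn, a move is successful with probability at least $1/2$.

**Step 2: splitting into expanding pieces.** Put $\phi=\eta k/h$. Take a nonempty $R'\subseteq R$ and any family of bundles. We claim that $R'$ can be partitioned into pieces $P$, with each bundle assigned to one piece, so that the following two properties hold. Write $\mathcal E_P$ for the bundles assigned to $P$.

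First, for every $A\subseteq P$ with $|A|\le|P|/2$,

$$\sum_{e\in\mathcal E_P:\ w_e(P\setminus A)\ge\eta}w_e(A)\ \ge\ \phi|A|. \tag{11}$$

Second, call an edge at a row of $R'$ *cut* if its row and its bundle lie in different pieces. The cut edges have total weight at most $3\eta k\ell^2$.

To prove the claim, start with a single piece. While some pair $(P,A)$ violates (11), split $P$ into $A$ and $P\setminus A$. Give the bundles with $w_e(P\setminus A)\ge\eta$ to $P\setminus A$, and give the others to $A$.

The newly cut weight is at most $\phi$ per row of $A$, plus $\eta$ per bundle given to $A$. A row or bundle is charged only when the size of its piece at least halves, so it is charged at most $\ell$ times. The total is at most $\ell(2h\phi+\eta k\ell)\le3\eta k\ell^2$, as claimed.

**Step 3: a piece with large correlation.** Process the powers of two $d\le\sqrt{n/k}$ in decreasing order, starting with $R'=R$ and stopping if $R'$ becomes empty. At stage $d$, apply Step 2 to $R'$ and the bundles of level at most $d$. For each piece $P$, let $S_P$ be the set of columns of its bundles, and put

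$$Y_P=\Big\{j\in P:\ \sum_{e\in\mathcal E_P:\ d_e=d,\ w_e(P)\ge\eta}w_e(\{j\})\ge\phi\Big\}. \tag{12}$$

Remove all the sets $Y_P$ from $R'$ before the next stage.

Let $Z_P$ be the sum of $z_{ji}$ over all edges in $Y_P\times S_P$, of any level. The sets $Y_P$ are disjoint across all stages, so each edge is counted at most once.

Consider an edge of level $d'$ that is never counted. If its row is removed at a stage $d\ge d'$, then the edge is cut at that stage. Otherwise its row is present at stage $d'$ and is not removed there. At that stage the edge is then of one of three kinds:

- It is cut.
- It is uncut and its bundle has $w_e(P)<\eta$. Such edges weigh at most $\eta k$ in total.
- It appears in a sum in (12) that is below $\phi$. Such edges weigh at most $2h\phi=2\eta k$ in total.

There are at most $\ell$ stages, so the uncounted edges weigh at most $6\eta k\ell^3$. Summing over the pieces of all stages and using (8), we get

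$$\sum_PZ_P\ge6\eta k\ell^3,\qquad\sum_P\Big(|S_P|+\frac{k|P|}h\Big)\le\ell(k\ell+2k)\le3k\ell^2.$$

Hence some piece $P$, from some stage $d$, satisfies

$$Z_P\ge2\eta\Big(|S_P|+\frac{k|P|}h\Big)>0. \tag{13}$$

Fix this piece and write $Y=Y_P$. Since $Y\ne\emptyset$, some bundle of level $d$ has $w_e(P)\ge\eta$. So $|P|\ge\eta d$ by (9).

**Step 4: the piece receives a seed.** We claim that $\sum_{j\in Y}q_j^d\ge\eta^3$. Suppose otherwise. Let $Y_1=\{j\in Y:q^d_j=1/d\}$ and $Y_0=Y\setminus Y_1$.

Then $|Y_1|\le\eta^3d\le\eta^2|P|$. Also $\sum_{j\in Y_0}p_j<1$, so $Y_0$ is not a carrier. Therefore

$$\|U^*r_Y\|_{(s)}\le\|r_{Y_1}\|+\eta\|r_{Y_0}\|\le2\eta\sqrt{|P|/h}.$$

Summing over edges and non-edges together gives

$$\sum_{Y\times S_P}z_{ji}\le\sqrt{k|S_P|}\;\|U^*r_Y\|_{(s)}\le\eta\Big(|S_P|+\frac{k|P|}h\Big).$$

Every $q^d_j$ is at least $\sqrt{k/n}$. The non-edges in this sum therefore contribute at most $|Y||S_P|\sqrt{k/n}\le\eta^3|S_P|$ in modulus. This contradicts (13) and proves the claim.

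So the seeding round for $d$ selects some $j\in Y$ with probability at least $1-e^{-\eta^3}\ge\eta^3/2$. By (10) and (12), each move from $j$ draws the column of a bundle appearing in (12) with probability at least $h\phi/(2dk)=\eta/(2d)$. If that move is successful, the bundle has weight at least $\eta/2$ on the marked rows of $P$.

There are $d$ moves from $j$. By (9), with conditional probability at least $1-e^{-\eta/4}\ge\eta/8$, the seeding ends with at least $\eta d/2$ marked rows in $P$.

**Step 5: the marked set grows.** Let $A$ be the current set of marked rows of $P$, and suppose that $\eta d/2\le|A|\le|P|/2$. Take a bundle $e$ in the sum (11).

By (10), the next growth step picks a row in $A$ and a column that form an edge of $e$ with probability at least $w_e(A)/(4d_ek)$. These events are disjoint for different bundles. If the move is successful, (9) shows that $A$ gains at least $\eta d_e/2$ rows. Since $d_e\le d$, this raises $\ln|A|$ by at least $\eta d_e/(4|A|)$. By (11), the conditional expected increase of $\ln|A|$ is at least

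$$\sum_e\frac{w_e(A)}{4d_ek}\cdot\frac12\cdot\frac{\eta d_e}{4|A|}\ \ge\ \frac{\eta\phi}{32k}=\frac{\eta^2}{32h}.$$

The total increase of $\ln|A|$ is at most $\ell$. After $\lceil64h\ell/\eta^2\rceil$ steps, the probability that still $|A|\le|P|/2$ is therefore at most $1/2$.

Altogether, more than half of $P$ is marked with probability at least $\frac{\eta^3}2\cdot\frac\eta8\cdot\frac12=\frac{\eta^4}{32}$. □

*Proof of Lemma 2.* We first analyze the algorithm without its budget. Summing over all edges gives

$$\sum_{\text{edges}}|U_{ji}r_j|\le\sqrt n\sum_{j,i}|U_{ji}r_j|^2\le\sqrt n. \tag{14}$$

**Non-edges.** The estimate $\hat c_i$ has mean $c_i$ and is a sum of independent terms of modulus at most $t$. Its variance $V_i$ satisfies $\sum_iV_i\le n/m_0\le t\sqrt n$. Expanding the fourth moment gives $\mathbb E|\hat c_i-c_i|^4\le3V_i^2+4t^2V_i$. If $|c_i|\ge2t$, then

$$\mathbb E|\hat c_i|^4\le8\big(|c_i|^4+3V_i^2+4t^2V_i\big)\le32\big(\mathbb E|\hat c_i|^2\big)^2.$$

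By Paley–Zygmund, each repetition lists such an $i$ with probability at least $1/60$. So all $i$ with $|c_i|\ge2t$ are listed with probability at least $0.9$.

**Edges.** Let $R_h$ be the set in Lemma 5. With probability at least $0.9$, step 2 reads every row of every $T_h\setminus R_h$.

A row that has an edge and lies in none of the searched bands has $|r_j|^2\le t/\sqrt n$. For each $i$, the edges at such rows contribute at most $\sqrt n\sum_j\nu_i(j)\,t/\sqrt n=t$ to (5).

On the two events above, an unlisted column $i$ has $|c_i|<2t$. By step 3, its edges at rows of $\bigcup_h(T_h\setminus R_h)$ contribute less than $t$. Hence

$$|(U^*r)_i|\le4t+\sum_h|b_i(R_h)|.$$

There are at most $\ell$ bands, so Lemma 5 gives (6).

**List size.** By (14), step 3 lists at most $\sqrt n/t$ columns. By (5) and (14), at most $16/t^2+4\sqrt n/t$ columns have $|c_i|\ge t/2$. By Chebyshev's inequality, each repetition of step 1 lists at most $4\sum_iV_i/t^2\le4\sqrt n/t$ other columns in expectation. The expected list size is thus $O(\ell\gamma^{-2}\sqrt{sn})$.

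**Reads.** A pass selects at most $\ell(D+\sqrt{sn})$ rows in expectation. Since $dq^d_j\le1$ and $|T_h|<2h$, it makes $O(h\ell\eta^{-2})$ moves in expectation.

A move that marks $a$ new rows reads at most $(a+1)m_h$ rows, and fewer than $2h$ rows are marked in the whole pass. Since $h\le\sqrt{sn}/\gamma$, we have $m_h\le3\ell\sqrt{sn}/(\eta h)$. A pass therefore costs $O(\ell^2\eta^{-3}(D+\sqrt{sn}))$ reads in expectation. There are $O(\ell^2\eta^{-4})$ passes, and step 1 costs less than they do.

By Markov's inequality, each of the two budgets is exceeded with probability at most $0.1$. The total failure probability is at most $0.4$. □

*Proof of Lemma 3.* Put $g_i=\sum_j\nu_i(j)y_j$. Step 1 estimates $g_i$ by averaging variables in $[0,\Lambda K]$. By the Chernoff bound, with probability at least $0.9$ the following holds in all rounds: doubled columns have $g_i>1$, and all others have $g_i\le4$.

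On this event, a round increases $\sum_i\lambda_i$ by at most

$$\sum_i\lambda_ig_i=\sum_jq_jy_j\le1.$$

So $Q\le\ell+1+D/K$. After $\ell-1$ doublings we have $\lambda_i\ge1$, which forces $g_i\le1$. Every column is therefore left undoubled in some round. Since $g_i$ never increases, all $g_i\le4$ at the end.

Let $T=\{j:|r_j|^2>p_j\}$. Then $\sum_{j\in T}p_j<1$, so $T$ is not a carrier and $\|U^*r_T\|_{(s)}\le\eta$.

For $j\notin T$ we have $|r_j|^2/\omega_j\le y_j$. The variable in step 2 thus has mean $v_i=(U^*r_{T^c})_i$ and second moment at most $Qg_i\le4Q$. With probability at least $0.9$, $|\hat v_i-v_i|\le t$ for all $i$.

Then at most $1/t^2$ columns are listed, and unlisted columns have $|v_i|\le3t$. The left side of (6) is at most $3\gamma+\eta$. The budget is respected because $\Lambda K=sD/K=\sqrt{s\Lambda D}$. □

*Proof of Lemma 1.* Return $0$ if $J=\emptyset$. Otherwise let $a_j^*$ be row $j$ of $U$ restricted to $J$, and put $\tau_j=\|a_j\|^2/|J|$. Draw $m=\lceil C|J|(\ell+\gamma^{-2})\rceil$ independent rows from $\tau$. Let $z$ minimize the sum of $|f_j-a_j^*z|^2/\tau_j$ over the draws.

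Let $G$ and $\beta$ be the sample means of $a_ja_j^*/\tau_j$ and of $a_j(U\theta_{J^c})_j/\tau_j$. Then

$$G(z-\theta_J)=\beta,\qquad\mathbb EG=I,\qquad\mathbb E\beta=0,\qquad\mathbb E\|\beta\|^2\le|J|\Delta(J)/m.$$

The matrix Chernoff bound and Markov's inequality give $\|z-\theta_J\|\le\gamma\sqrt{\Delta(J)}/3$ with probability at least $3/4$.

Fit repeats this $O(\log(1/\zeta))$ times and returns the candidate with the smallest median distance to all candidates. With probability at least $1-\zeta$, a strict majority of the candidates satisfy the bound. The returned candidate then has error at most $\gamma\sqrt{\Delta(J)}$. □

## APPENDIX E
## PROBABILISTIC INEQUALITIES

We use the following standard facts.

**Paley–Zygmund.** If $X\ge0$ and $0<\mathbb EX^2<\infty$, then $\mathbb P(X\ge\frac14\mathbb EX)\ge\frac9{16}(\mathbb EX)^2/\mathbb EX^2$.

**Chernoff.** Let $\bar X$ be the average of $m$ i.i.d. variables in $[0,a]$ with mean $g$. If $g\le1$, then $\mathbb P(\bar X\ge2)\le e^{-m/(3a)}$. If $g\ge4$, then $\mathbb P(\bar X<2)\le e^{-m/(2a)}$.

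**Median of means.** Let $X$ be complex with $\mathbb E|X|^2\le V$. Average $O(\log(1/\zeta))$ groups of $O(1+V/t^2)$ independent copies, and take medians of the real and imaginary parts. The result is within $t$ of $\mathbb EX$ with probability at least $1-\zeta$.

**Matrix Chernoff** [17]. Let $G$ be the average of $m$ i.i.d. positive semidefinite $k\times k$ matrices with mean $I$ and norm at most $a$. Then $\mathbb P(\lambda_{\min}(G)\le1/2)\le ke^{-m/(8a)}$.
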